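# When do missing edges hide overlapping communities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted degree-corrected mixed membership (WDCMM) model produces missing edges by multiplying its adjacency matrix, entry by entry, with a binary network that may have communities of its own. We ask when this hidden mask destroys the memberships. A mask of rank $K$ can erase $K$ non-overlapping communities. We show that, for Bernoulli weights and average degree $D$, erasing $K$ overlapping communities takes rank of order $(\log D)^{K-1}$, even if the mask is chosen with knowledge of the memberships. For $K=2$ we find the sharp constant, a ratio of elliptic integrals. We then consider an arbitrary positive mask of fixed rank $r$ that is not tied to the memberships by an exact algebraic relation. A unique factorization theorem shows that at most $\log_2(Kr)$ membership matrices explain the network in this way, and only one does if the mask is a full-rank block model. A spectral algorithm, given neither $K$, $r$ nor the weight distribution, returns a list of at most this length containing a consistent estimate. For Bernoulli weights, its node-wise rate could not be improved by knowing the mask probabilities.

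**Keywords:** Overlapping community detection, weighted networks, missing edges, Hadamard product

## 1 Introduction

Community detection seeks the groups that organize a network. The stochastic blockmodel (SBM) [1] and its degree-corrected version (DCSBM) [2] put each node in one group. The mixed membership blockmodel [3] and the degree-corrected mixed membership (DCMM) model [4] let a node divide itself among several. Spectral estimators for these models are well understood [4–6].

Qing [7] extended DCMM to weighted networks. The resulting WDCMM model constrains only the expected adjacency matrix, and it is fitted by a cone algorithm called ScD. To account for absent edges, [7] proposes multiplying the weights by a binary network drawn from a model such as SBM, DCSBM or DCMM. The theory and simulations of [7] leave this step out. Yet the step introduces a second community structure, and it records a deleted edge in the same way as a true zero. Which structure does the observed network reveal, and can one cancel the other?

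Tabouy et al. [8] study block models in which the positions of the missing entries are known. The closest statistical work we know is that of Anakok et al. [9]. They prove identifiability for a non-overlapping block model multiplied by hidden Poisson counts with a rank-one mean. Entrywise products of low-rank matrices have also been studied through their geometry [10] and through iterative fitting algorithms [11–13]. We know of no earlier recovery guarantee under a hidden mask of general rank, and no earlier threshold for erasure. Our contributions are as follows.

- We determine the rank that a mask needs in order to erase overlapping communities (Theorem 3).
- We describe all the ambiguity that remains when the mask is not algebraically tied to the memberships (Theorem 1). The mask need not be generic or have any community structure.
- We give a polynomial-time algorithm with a node-wise error bound for general weight distributions (Theorem 2). It also finds the number of communities.

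Section 2 defines the model, Section 3 gives the algorithm, and Section 4 states its consistency. Section 5 treats erasure and Section 6 concludes. Proofs of the lemma and theorems are in the appendices.

## 2 The masked WDCMM model

We write $X'$ for the transpose, $\circ$ for the entrywise product, $\otimes$ for the Kronecker product, and $\mathbb S_K$ for the symmetric $K\times K$ matrices. The $k$-th singular value is $\sigma_k$, and the $k$-th eigenvalue in magnitude is $\lambda_k$. Positive constants $c,C$ may change from line to line.

Let $K\ge2$. The rows $\pi_i'$ of the $n\times K$ matrix $\Pi$ are probability vectors. Every community $k$ has a pure node, that is, a node with $\pi_i=e_k$. The matrix $P\in\mathbb S_K$ is invertible with unit diagonal, and $\Theta$ is diagonal with entries $\theta_i>0$. Under WDCMM the weights $A(i,j)$, $i<j$, are independent with means $\Omega(i,j)$, where
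$$\Omega=\Theta\Pi P\Pi'\Theta .$$

**Definition 1.** A *mask* is a symmetric matrix $W$ with entries in $(0,1]$. Let $\mathcal A(i,j)\sim\mathrm{Bernoulli}(W(i,j))$, $i<j$, be independent of each other and of $A$. In the *masked WDCMM model* we observe only the symmetric matrix $B=A\circ\mathcal A$, with zero diagonal.

Off the diagonal, the expectation of $B$ is
$$M=\Omega\circ W.$$
If the weights have no atom at zero, $\mathcal A$ can be read from $B$. For Bernoulli or Poisson weights it cannot.

Let $r=\mathrm{rank}(W)$. With scale parameters $\rho>0$ and $0<\beta\le1$, write
$$\Omega(i,j)=\rho\,x_i'Px_j,\qquad W(i,j)=\beta\,y_i'Jy_j .$$
Here $x_i=\theta_i\pi_i/\sqrt\rho$, the vectors $y_i$ span $\mathbb R^r$, and $J\in\mathbb S_r$ is invertible. Put $\mathcal Y=\mathrm{span}\{y_iy_i'\}$.

**Definition 2.** The factorization $M=\Omega\circ W$ is *free* if
$$\mathrm{span}\{x_ix_i'\otimes y_iy_i':i\in[n]\}=\mathbb S_K\otimes\mathcal Y.\tag{1}$$

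This does not depend on the coordinates chosen for the $y_i$.

**Remark 1.** Freeness is typical when communities overlap. Suppose there are $K(K+1)/2$ disjoint groups of nodes, in each of which the $y_iy_i'$ span $\mathcal Y$. If the memberships of these nodes have a joint density given $W$, then (1) holds almost surely. Indeed, (1) follows from the nonvanishing of a minor that is polynomial in these memberships. Some such minor is nonzero when the groups receive the memberships $(e_k+e_l)/2$, $k\le l$.

**Remark 2.** Let $K=2$, $P(1,2)=p>0$, $a=(1-p)/(1+p)$ and $w_i=\pi_i(1)-\pi_i(2)$. Then $\Omega(i,j)$ is proportional to $\theta_i\theta_j(1+aw_iw_j)$.

- *Recovery needs some condition.* For the rank-two mask $W(i,j)=(1-aw_iw_j)/2$, the matrix $M$ depends only on the $w_i^2$. It does not show toward which community any node leans.
- *ScD can fail under an independent mask.* Let $\theta_i$ be constant and let the $w_i$ be i.i.d. and symmetric. Take $W(i,j)=(1+bg_ig_j)/2$ with independent fair signs $g_i$. The limiting eigenvalues of $M$ are proportional to $1$, $b$, $a\mathbb Ew_1^2$ and $ab\mathbb Ew_1^2$. If $|a|\mathbb Ew_1^2<b<1$, the two leading eigenvectors describe the mask alone.

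We address three questions.

- **Q (1)** How many free factorizations can $M$ have?
- **Q (2)** Can $K$ and $\Pi$ be estimated from $B$, and at what rate?
- **Q (3)** If the mask may depend on $\Pi$ in any way, what rank does it need to remove every trace of the communities?

## 3 Algorithm

We start with the oracle case, in which $M$ is known. Let $R=\mathrm{rank}(M)$ and let $M=U\Lambda U'$ be the compact eigendecomposition. Set
$$u_i=\sqrt n\,U(i,:)',\qquad G=\Lambda/|\lambda_1|,\qquad \mathcal S=\mathrm{span}\{u_iu_i'\}.$$
For $R\times R$ matrices put $\mathsf D_XS=XS+SX'$ and $X^*=G^{-1}X'G$. Our main object is
$$\mathfrak h=\{X:\ \mathsf D_X\mathcal S\subseteq\mathcal S,\ \ \mathsf D_{X^*}\mathcal S\subseteq\mathcal S\}.$$
It is found by solving linear equations. It is closed under $[X,Y]=XY-YX$, so it is a Lie algebra. Define $\mathfrak h_W$ in the same way from $(y_i,J)$ in place of $(u_i,G)$. Let $\mathfrak{sl}_K$ denote the real $K\times K$ matrices of trace zero.

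Lemma 1 below shows that the communities contribute a copy of $\mathfrak{sl}_K$ that splits off from $\mathfrak h$, whatever the mask is. The algorithm isolates this copy and uses it to select $K$ of the $R$ spectral coordinates.

In Steps 2–4, every span, range and kernel is computed by a singular value decomposition, with singular values at most $t$ set to zero. Subspaces are passed on as orthonormal bases.

**Algorithm 1 (Unmask).** *Input:* $B$ and a tolerance $t\ge0$. *Output:* a list of membership matrices.

1. Keep the eigenpairs of $B$ with $|\lambda_k|>t|\lambda_1|$. Form $u_i$ and $G$ from them as above.
2. Let $\mathsf Q$ be the orthogonal projector onto the range of $S\mapsto n^{-1}\sum_i(u_i'Su_i)u_iu_i'$. Let $\mathfrak h$ be the kernel of
$$X\mapsto\big((I-\mathsf Q)\mathsf D_X\mathsf Q,\ (I-\mathsf Q)\mathsf D_{X^*}\mathsf Q\big).$$
3. For an orthonormal basis $X_1,\dots,X_m$ of $\mathfrak h$, put $N_a(c,b)=\mathrm{tr}(X_c'[X_a,X_b])$. Let $\Gamma$ be the kernel of $\phi\mapsto(\phi N_a-N_a\phi)_{a\le m}$. Draw a standard Gaussian $\phi\in\Gamma$. Group its eigenvalues by linking those at distance at most $t^{1/m}$. Each group closed under complex conjugation gives a real invariant subspace $\mathfrak s\subseteq\mathfrak h$.
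4. For each such $\mathfrak s$, put $\mathfrak a=\mathbb RI+\mathfrak s$. Let the $k$ columns of $F$ be an orthonormal basis of $\mathfrak au_1$. Keep $\mathfrak s$ if $k\ge2$ and the spaces $\mathfrak a$, $\mathrm{span}(\mathfrak a\mathfrak a)$ and $\mathfrak aF$ all have dimension $k^2$.
5. For each kept $\mathfrak s$, put $v_i=F'Gu_i$. Let $w$ be the point of least norm in the convex hull of the $v_i/\|v_i\|$. Select $k$ of the points $v_i/(w'v_i)$ by successive projection, and make them the columns of $V$. Compute
$$Z_i=\max\Big(0,\ \sqrt{\mathrm{diag}\big(V'(F'GF)^{-1}V\big)}\;V^{-1}v_i\Big).$$
Output the matrix with rows $Z_i'/\|Z_i\|_1$. Discard the candidate if any operation is undefined.

Successive projection [14] repeatedly selects the longest point and projects all points onto its orthogonal complement. *Ideal Unmask* is the algorithm with input $M$ and $t=0$.

**Lemma 1.** *Let $M=\Omega\circ W$ be free.*

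(a) *We have $R=Kr$ and $u_i=T(x_i\otimes y_i)$ for an invertible $T$. Moreover,*
$$T^{-1}\mathfrak hT=(\mathfrak{sl}_K\otimes I)\oplus(I\otimes\mathfrak h_W).$$

(b) *With probability one, Ideal Unmask keeps $\mathfrak s_\Omega=T(\mathfrak{sl}_K\otimes I)T^{-1}$. From it, Step 5 returns $\Pi$ up to a permutation of columns.*

(c) *Ideal Unmask keeps at most $\log_2R$ subspaces. If $W$ is a DCSBM with an invertible block matrix, then $\mathfrak h_W=\mathbb RI$ and only $\mathfrak s_\Omega$ is kept.*

The next theorem answers Q (1). A rival free explanation can only be a factor that was already present in the mask.

**Theorem 1 (Unique factorization).** *Let $M=\Omega_l\circ W_l$, $l\in[L]$, be free factorizations with $K_l$ communities. Suppose that no two of their membership matrices agree up to a permutation of columns. Then $K_1\cdots K_L$ divides $R$. There is also a symmetric $W_0$ of rank $R/(K_1\cdots K_L)$ such that*
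$$M=\Omega_1\circ\cdots\circ\Omega_L\circ W_0,\qquad W_l(i,j)=W_0(i,j)\prod_{l'\ne l}\Omega_{l'}(i,j).$$
*In particular $L\le\log_2R$. Furthermore, $L=1$ if $\Omega_1$ has a zero entry, or if $W_1$ is a DCSBM with an invertible block matrix.*

The bound on $L$ is attained. Index the nodes by $\{e_1,e_2,(e_1+e_2)/2\}^L$. Let $\Omega_l$ be a two-community model with entries in $(0,1]$ whose memberships are the $l$-th coordinate. Then $\Omega_1\circ\cdots\circ\Omega_L$ has rank $2^L$ and $L$ free factorizations. With Bernoulli weights they all give the same law of $B$, so a list is unavoidable.

**Remark 3 (Relation to existing approaches).** Recognizing a variety from the Lie algebra of its quadrics is an idea we take from de Graaf et al. [15]. Splitting a Lie algebra through the commutant of its adjoint action is classical [16]. The new point is Lemma 1(a), which needs no knowledge of the geometry of the mask. Step 5 adapts the cone method of [5, 7]. The algorithm uses one eigendecomposition, linear algebra in dimension polynomial in $R$, and one convex quadratic program per candidate.

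## 4 Asymptotic Consistency

We turn to Q (2). Let $\gamma$ satisfy $\mathrm{Var}(A(i,j))\le\gamma\theta_i\theta_j$ for all $i<j$. The numbers $\rho,\beta,\gamma$ may depend on $n$. Put
$$\sigma^2=\rho\beta(\gamma+\rho),\qquad \epsilon_n=\sqrt{\frac{(\gamma+\rho)\log n}{\rho\beta n}} .$$

**Assumption 1.** We have $\epsilon_n\to0$. There is $\tau=\tau_n$ with $\tau^2\log n=O(\sigma^2n)$ and $n^2\max_{i<j}\mathbb P(|A(i,j)|>\tau)\to0$.

**Condition 1.** The quantities $K,r,P,J$ and $(x_1,y_1)$ do not depend on $n$. The pairs $(x_i,y_i)$ lie in the support of a compactly supported law $\mu$, and their empirical law converges to $\mu$. On this support:

- $x\neq0$, the vectors $y$ span $\mathbb R^r$, and $y'J\tilde y>0$ for any two of them;
- $\mathrm{span}\{xx'\otimes yy'\}=\mathbb S_K\otimes\mathrm{span}\{yy'\}$.

The last requirement holds whenever the conditional law of $x/\|x\|_1$ given $y$ almost surely has a nonzero absolutely continuous part. The reason is that a quadratic form vanishing on a set of memberships of positive measure is zero. Strong dependence is therefore allowed. For example, the mask may be an SBM whose blocks are the dominant communities $\arg\max_k\pi_i(k)$.

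**Theorem 2.** *Under Assumption 1 and Condition 1, run Algorithm 1 with a tolerance $t_n\to0$ such that $\epsilon_n/t_n\to0$. With probability tending to one, its list has at most $\log_2(Kr)$ members, and one of them, $\hat\Pi$, has $K$ columns. For a permutation matrix $\mathcal P$, this member satisfies*
$$\max_{i\in[n]}\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1=O_{\mathbb P}(\epsilon_n).$$
*If $W$ is a DCSBM with an invertible block matrix, then $\hat\Pi$ is the only member with probability tending to one.*

When $\beta=1$ and $\rho=O(\gamma)$, this is the rate that [7, Theorem 1] gives for known $K$ and no mask.

**Example 1.** For **Bernoulli** weights, take $\gamma=\max_{k,l}P(k,l)$ and $\tau=1$. Assumption 1 becomes $n\rho\beta\gg\log n$, and the rate is $\sqrt{\log n/(n\rho\beta)}$.

This rate cannot be improved. Suppose $P$ is positive, $M(i,j)\le1/2$, and a positive fraction of the mixed nodes can move their memberships along segments of fixed length within the support. Moving one of them by $c\epsilon_n$ changes the law of $B$ by a Kullback–Leibler divergence of at most $Cc^2\log n$. For small $c$, Fano's inequality shows that no estimator can reliably tell which node moved, even given $W$, $\Theta$ and $P$.

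**Example 2.** For **Poisson** weights with $\rho\le1$, take the same $\gamma$ and $\tau=\log n$. The same rate holds once $n\rho\beta\ge\log^3n$.

**Example 3.** Suppose the mask is itself a **DCMM**, and Condition 1 also holds with the two factors exchanged. Then the proof applies to each factor, and the list contains estimates of both membership matrices.

## 5 The Rank Needed to Erase the Communities

We now answer Q (3). We drop freeness, and we let the rank of the mask grow with $n$.

Take Bernoulli weights, and fix $P$ with smallest entry $P_{\min}>0$ and largest entry $P_{\max}$. Let $\theta_i\asymp\sqrt\rho$ be nonrandom, with $\theta_i^2P_{\max}\le1$. Let the $\pi_i$ be i.i.d. from a fixed law $\nu\ge c\nu_0$, where $\nu_0$ is uniform on the simplex. The law $\nu$ may have atoms at the pure memberships, but pure nodes are not needed here. Assume
$$D=n\rho\beta\ge\log n .$$

Fix $0<c_0\le P_{\min}/(4P_{\max})$. A mask is *admissible* if its entries lie in $[c_0\beta,\beta]$. It may be any function of $\Pi$ and $\Theta$. The average degree is then of order $D$. A network *without communities* has independent edges with probabilities $\alpha_i\alpha_j\asymp D/n$.

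If all nodes were pure, erasure would be easy. The mask $\beta P_{\min}/(2\pi_i'P\pi_j)$ would have rank at most $K$, and it would make $M$ exactly rank one. With overlap, the reciprocal kernel
$$h(\xi,\zeta)=\frac1{\xi'P\zeta}$$
has infinite rank. Let $s_1\ge s_2\ge\cdots$ be its singular values as an operator on $L^2(\nu_0)$. They depend only on $P$. Erasure becomes possible when $s_{r+1}$ crosses $D^{-1/2}$.

**Theorem 3.** *Fix $\delta>0$ and let $r=r_n$.*

(a) *Suppose $s_{r+1}\le D^{-1/2-\delta}$. Then for some admissible mask of rank at most $r$, the law of $B$, averaged over $\Pi$, is within $o(1)$ in total variation of a network without communities.*

(b) *Suppose $s_{r+1}\ge D^{-1/2+\delta}$. Then the event $|\lambda_2(B)|>\sqrt{|\lambda_1(B)|}\,\log|\lambda_1(B)|$ has probability tending to one, uniformly over admissible masks of rank at most $r$. Its probability tends to zero for networks without communities.*

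(c) *As $r\to\infty$, we have $-\log s_r\asymp r^{1/(K-1)}$. If $K=2$, $P(1,2)=p$ and $\kappa=\min(p,1/p)$, then*
$$-\log s_r\sim \pi r\,\frac{\mathcal K(\kappa)}{\mathcal K(\sqrt{1-\kappa^2})},\qquad \mathcal K(k)=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1-k^2\sin^2\varphi}} .$$

Thus the critical rank has order $(\log D)^{K-1}$. For two communities it is
$$r^*=\frac{\mathcal K(\sqrt{1-\kappa^2})}{2\pi\,\mathcal K(\kappa)}\,\log D .$$
For every fixed $\eta>0$, some mask of rank at most $(1+\eta)r^*$ erases the communities, and no mask of rank at most $(1-\eta)r^*$ does. The constant does not depend on $\nu$. It is the same for the assortative value $p<1$ and the dis-assortative value $1/p$.

## 6 Conclusion

Overlap protects communities from hidden edge deletion. A mask designed against them needs rank of order $(\log D)^{K-1}$ to erase them, whereas rank $K$ suffices without overlap. Under a free mask of fixed rank, the memberships can be recovered, up to a short list that is unavoidable in general.

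The results are asymptotic, and we report no experiments. The constants in Theorem 2 depend on $\mu$, $P$ and $J$, and the tolerance must be supplied. Two problems remain open: recovery when the rank of the mask grows, and the sharp constant in Theorem 3 for $K\ge3$.

## Appendix A. Proofs of Lemma 1 and Theorem 1

We may take $\rho=\beta=1$. Multiplying $G$ by a positive number changes neither $\mathfrak h$ nor the output, so we may also assume $M(i,j)=u_i'Gu_j$.

**Proof of Lemma 1(a).** Put $z_i=x_i\otimes y_i$. By (1), the span of the $z_iz_i'$ contains the positive definite matrix $I\otimes\sum_iy_iy_i'$. So the $z_i$ span $\mathbb R^{Kr}$. Since $M(i,j)=z_i'(P\otimes J)z_j$, we get $R=Kr$, $u_i=Tz_i$ and $T'GT=P\otimes J$.

This change of coordinates conjugates $\mathfrak h$ by $T$. We may therefore take $T=I$, so that $\mathcal S=\mathbb S_K\otimes\mathcal Y$.

Let $X\in\mathfrak h$. Fix a basis $(Y_\alpha)$ of $\mathfrak{sl}_K$ and write
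$$X=I\otimes C_0+\sum_\alpha Y_\alpha\otimes C_\alpha .$$
Fix a node $i$, a nonzero $x\in\mathbb R^K$, and vectors $a\perp x$ and $b\perp y_i$. Put $z=x\otimes y_i$. Then $zz'\in\mathcal S$, so $S=Xzz'+zz'X'$ lies in $\mathbb S_K\otimes\mathbb S_r$. Every element of that space satisfies
$$(a\otimes b)'S(x\otimes y_i)=(a\otimes y_i)'S(x\otimes b).$$
For our $S$, the left side is $\|z\|^2(a\otimes b)'Xz$ and the right side is zero. Hence the matrix
$$(b'C_0y_i)I+\sum_\alpha(b'C_\alpha y_i)Y_\alpha$$
has every $x$ as an eigenvector, so it is scalar. It follows that $b'C_\alpha y_i=0$ for all $b\perp y_i$. That is, $C_\alpha y_i=c_{\alpha i}y_i$ for some numbers $c_{\alpha i}$.

Apply the same argument to $X^*$. The matrices $P^{-1}Y_\alpha'P$ again form a basis of $\mathfrak{sl}_K$. So $C_\alpha^*=J^{-1}C_\alpha'J$ satisfies $C_\alpha^*y_j=c^*_{\alpha j}y_j$. Therefore
$$c_{\alpha i}W(i,j)=(C_\alpha y_i)'Jy_j=y_i'JC_\alpha^*y_j=c^*_{\alpha j}W(i,j).\tag{2}$$
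Since $W(i,j)>0$, the number $c_{\alpha i}$ does not depend on $i$. So each $C_\alpha$ is scalar, and $X=Y\otimes I+I\otimes C_0$ with $Y\in\mathfrak{sl}_K$.

Conversely, every $Y\otimes I$ lies in $\mathfrak h$, and $I\otimes C_0\in\mathfrak h$ exactly when $C_0\in\mathfrak h_W$. ∎

**Proof of Lemma 1(b).** Write $\mathfrak h=\mathfrak s_\Omega\oplus\mathfrak t$ as in (a). Then $\mathfrak s_\Omega=[\mathfrak s_\Omega,\mathfrak h]$, and $\mathfrak t$ is the centralizer of $\mathfrak s_\Omega$ in $\mathfrak h$.

Each $\phi\in\Gamma$ satisfies $\phi[X,Y]=[X,\phi Y]$, so it preserves both summands. It is a real scalar on $\mathfrak s_\Omega$, by Schur's lemma for the simple algebra $\mathfrak{sl}_K(\mathbb C)$.

The projection onto $\mathfrak s_\Omega$ along $\mathfrak t$ belongs to $\Gamma$. Adding a multiple of it shifts this scalar and leaves $\phi|_{\mathfrak t}$ unchanged. By Fubini's theorem, the scalar is almost surely not an eigenvalue of $\phi|_{\mathfrak t}$. Thus Step 3 produces $\mathfrak s_\Omega$.

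For this subspace, $\mathfrak a=T(\mathbb R^{K\times K}\otimes I)T^{-1}$ and $\mathfrak au_1=T(\mathbb R^K\otimes y_1)$. So Step 4 keeps it, with $k=K$.

Write $F=T(I_K\otimes y_1)H$ with $H$ invertible. Then
$$v_i=W(1,i)H'Px_i,\qquad F'GF=W(1,1)H'PH .$$
With $V_0=\sqrt{W(1,1)}\,H'P$ and $\vartheta_i=\theta_iW(1,i)/\sqrt{W(1,1)}>0$, this reads
$$v_i=\vartheta_iV_0\pi_i,\qquad V_0'(F'GF)^{-1}V_0=P.\tag{3}$$

The convex hull in Step 5 avoids the origin, so $w'v_i>0$ for all $i$. The points $v_i/(w'v_i)$ lie in a simplex whose vertices come from pure nodes, and successive projection finds these vertices [14]. Up to column order, $V=V_0\Delta$ with $\Delta$ positive and diagonal.

By (3) and the unit diagonal of $P$, the square root in Step 5 equals $\Delta$. Hence $Z_i=\vartheta_i\pi_i$. ∎

**Proof of Lemma 1(c).** If $\mathfrak s$ is kept, then $\mathfrak a$ is closed under multiplication. Restriction to $\mathfrak au_1$ is an isomorphism from $\mathfrak a$ onto $\mathbb R^{k\times k}$.

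Distinct generalized eigenspaces of $\phi$ are ideals with zero intersection, so they commute. The kept algebras therefore make $\mathbb R^R$ a module over a full matrix algebra of size $k_1k_2\cdots$. Such a module is a sum of copies of the standard one. So $k_1k_2\cdots$ divides $R$, which gives the bound.

For a DCSBM with an invertible block matrix, we can take each $y_i$ to be a multiple of a coordinate vector. Then $\mathcal Y$ consists of the diagonal matrices, and $C\in\mathfrak h_W$ forces $C$ and $C^*$ to be diagonal. The argument of (2) shows that $C$ is scalar. The only other subspace in Step 3 is thus $\mathbb RI$, which has $k=1$. ∎

**Proof of Theorem 1.** Lemma 1(a) gives homomorphisms $\varphi_l(Y)=T_l(Y\otimes I)T_l^{-1}$ for which $\varphi_l(\mathfrak{sl}_{K_l})$ is a simple ideal of $\mathfrak h$. By Lemma 1(b), this ideal determines the $l$-th membership matrix. The ideals are therefore distinct, and distinct simple ideals commute.

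As in Lemma 1(c), there are coordinates in which
$$\mathbb R^R=\mathbb R^{K_1}\otimes\cdots\otimes\mathbb R^{K_L}\otimes\mathbb R^{R_0}$$
and $\varphi_l(Y)$ acts as $Y$ on the $l$-th factor. Express $u_i$ and $G$ in these coordinates.

Let $x_i^{(l)}$ be the vector of node $i$ in the $l$-th factorization. If $Y$ is the projector onto $x_i^{(l)}$, then $\varphi_l(Y)u_i=u_i$. This holds for every $l$, so
$$u_i=x_i^{(1)}\otimes\cdots\otimes x_i^{(L)}\otimes y_i^{(0)}$$
for vectors $y_i^{(0)}$ that span $\mathbb R^{R_0}$.

Put $G_0=P_1\otimes\cdots\otimes P_L\otimes I$. For $X=\varphi_l(Y)$ we have $X^*=\varphi_l(P_l^{-1}Y'P_l)$. Hence both $X'G=GX^*$ and $X'G_0=G_0X^*$ hold. So $G_0^{-1}G$ commutes with the range of every $\varphi_l$. It follows that $G=P_1\otimes\cdots\otimes P_L\otimes J_0$ with $J_0$ symmetric and invertible. This gives the factorization of $M$, with $W_0(i,j)=y_i^{(0)\prime}J_0y_j^{(0)}$.

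Now compute $u_i'G\varphi_l(Y)u_j$ in the old and the new coordinates:
$$\big(x_i^{(l)\prime}P_lYx_j^{(l)}\big)W_l(i,j)=\big(x_i^{(l)\prime}P_lYx_j^{(l)}\big)W_0(i,j)\prod_{l'\ne l}\Omega_{l'}(i,j).$$
Choosing $Y$ so that the common factor is nonzero gives the formula for $W_l$.

If $L\ge2$, a zero of $\Omega_1$ would be a zero of $W_2$, which is impossible. In the DCSBM case, $\mathfrak h\cong\mathfrak{sl}_{K_1}\oplus\mathbb R$ has only one simple ideal, so again $L=1$. ∎

## Appendix B. Proof of Theorem 2

Hats mark quantities computed from $B$.

**The embedding.** Put $z_i=x_i\otimes y_i$ and $T_n=(n^{-1}\sum_iz_iz_i')^{-1/2}$. By Condition 1, $T_n$ converges to an invertible matrix.

Let $u_i=T_nz_i$, let $U$ have rows $u_i'/\sqrt n$, and let $G=U'MU/\|M\|$. The columns of $U$ are an orthonormal basis of the range of $M$, and its rows have norm $O(n^{-1/2})$. The $R=Kr$ nonzero eigenvalues of $M$ have magnitude of order $n\rho\beta$.

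We use the following case of [17, Theorems 3.4 and 4.2], for $M$ of fixed rank with these properties. Let $E$ be symmetric with independent centered entries of variance $O(\sigma^2)$ and size $O(\sigma\sqrt{n/\log n})$. Suppose $\sigma\sqrt{n\log n}=o(\sigma_R(M))$. Then, with probability tending to one, $\|E\|=O(\sigma\sqrt n)$. Also, the $R$ leading eigenvectors of $M+E$ are, after an orthogonal transformation, within $O(\sigma\sqrt{\log n}/\sigma_R(M))$ of $U$ in every row.

Let $\tilde B(i,j)=B(i,j)1\{|A(i,j)|\le\tau\}$. By Assumption 1, $B=\tilde B$ with probability tending to one. Since $\mathbb EB(i,j)^2=O(\sigma^2)$, the cited result applies to $E=\tilde B-\mathbb E\tilde B$.

By Cauchy–Schwarz, the off-diagonal entries of $\mathbb E\tilde B-M$ are $o(\sigma/n)$. Its diagonal entries are $O(\rho\beta)=O(\sigma)$. So its operator norm is $O(\sigma)$. By the Davis–Kahan theorem, it moves the eigenspace by a further $O(\sigma/(n\rho\beta))=O(\epsilon_n/\sqrt n)$.

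Hence, with probability tending to one, Step 1 keeps exactly $R$ eigenpairs, and for an orthogonal matrix $O$,
$$\max_i\|O'\hat u_i-u_i\|+\|O'\hat GO-G\|\le C\epsilon_n.\tag{4}$$
We work on this event.

The law of the output is unaffected by orthogonal changes of coordinates or by the choice of orthonormal bases. We may thus take $O=I$ and choose bases conveniently. We may also generate $\phi$ by projecting onto $\Gamma$ a single standard Gaussian matrix $\Xi$, independent of $B$.

**Steps 2 and 3.** The inequalities of Weyl and Wedin give the following fact.

> (S) Suppose $L_n\to L$, these matrices have the same rank for large $n$, and $\|\hat L_n-L_n\|=O(\epsilon_n)$. Then thresholding $\hat L_n$ at $t_n$ eventually returns that rank. The resulting range and kernel have orthonormal bases within $O(\epsilon_n)$ of any given orthonormal bases for those of $L_n$.

Let $\mathcal S_0$ be the span of $zz'$, with $z=x\otimes y$, over the support of $\mu$. The ideal fourth-moment map in Step 2 has range inside $T_n\mathcal S_0T_n'$, and it converges to a map of rank $\dim\mathcal S_0$. So its range equals $T_n\mathcal S_0T_n'$ for large $n$. In particular, (1) holds for large $n$.

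Consequently the ideal algebra is $T_n\mathfrak h_0T_n^{-1}$ for a fixed Lie algebra $\mathfrak h_0$. Likewise the ideal $\Gamma$ is conjugate to the fixed space $\Gamma_0$ of maps commuting with the adjoint action of $\mathfrak h_0$. If we choose convergent orthonormal bases, the linear maps defining these spaces converge and have constant rank. Three applications of (S) now give
$$\max_a\|\hat X_a-X_a\|=O(\epsilon_n),\qquad \|\hat\phi-\phi\|=O(\epsilon_n\|\Xi\|).$$

**Grouping and Step 4.** Transport the ideal $\phi$ to $\Gamma_0$. It converges to a nondegenerate Gaussian element $\psi\in\Gamma_0$.

Outside a proper algebraic subset of $\Gamma_0$, the number of distinct eigenvalues is maximal. There the eigenvalues and generalized eigenspaces are locally analytic. The dimensions in Step 4 do not depend on coordinates, and $z_1$ is fixed, so they are ranks of locally analytic matrix functions on $\Gamma_0$. They are therefore constant near almost every point.

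Fix $\Xi$ for which $\psi$ is such a point and the scalar on $\mathfrak{sl}_K\otimes I$ differs from the other eigenvalues. This excludes only a null set. Constants may now depend on $\Xi$.

The distinct eigenvalues of $\phi$ are eventually separated by a constant. By the Ostrowski–Elsner bound [18, Chapter VIII], the eigenvalues of $\hat\phi$ can be matched to those of $\phi$ within $O(\epsilon_n^{1/m})=o(t_n^{1/m})$. The groups are therefore correct. Integrating the resolvent around fixed circles shows that their invariant subspaces have error $O(\epsilon_n)$.

By (S), Step 4 makes the same decisions as in the ideal case, and $\|\hat F-F\|=O(\epsilon_n)$. Lemma 1(c) now bounds the length of the list.

**Step 5.** Consider the candidate $\mathfrak s_\Omega$. By Condition 1, (3) holds with $\vartheta_i\asymp1$ and with $V_0$, $V_0^{-1}$ and $(F'GF)^{-1}$ bounded. By (4), $\max_i\|\hat v_i-v_i\|=O(\epsilon_n)$.

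The bounded linear functional $\mathbf 1'V_0^{-1}$ is at least $c$ on every $\hat v_i/\|\hat v_i\|$. Hence $c\le\|\hat w\|\le1$, and $\hat w'\hat v_i\ge\|\hat w\|^2\|\hat v_i\|\ge c$.

So the points given to successive projection are within $O(\epsilon_n)$ of the points $v_i/(\hat w'v_i)$. The latter are convex combinations of the columns of $V_0\Delta$, where $\Delta(k,k)=1/(\hat w'V_0e_k)\asymp1$, and each column occurs among them.

In this situation, with a well-conditioned vertex matrix and sufficiently small noise, successive projection returns all vertices with error at most a constant times the noise [14, Theorem 3]. Thus $\hat V=V_0\Delta+O(\epsilon_n)$, up to column order. It follows that $\hat Z_i=\vartheta_i\pi_i+O(\epsilon_n)$ uniformly in $i$.

Normalizing gives the error bound. Its constant is finite for almost every $\Xi$, which gives the $O_{\mathbb P}$ statement. ∎

## Appendix C. Proof of Theorem 3

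Put $q=K-1$. The truncated geometric series
$$h_d(\xi,\zeta)=P_{\max}^{-1}\sum_{k=0}^d\big(1-\xi'P\zeta/P_{\max}\big)^k$$
satisfies $\|h-h_d\|_\infty\le Ce^{-cd}$.

Let $f$ be the vector of $N=\binom{d+q}{q}$ polynomials of degree at most $d$ that are orthonormal in $L^2(\nu_0)$. Then $h_d(\xi,\zeta)=f(\xi)'H_df(\zeta)$ for a symmetric matrix $H_d$. In particular,
$$s_{N+1}\le Ce^{-cd}.\tag{5}$$

Markov's inequality on a convex body [19] states that $\|\nabla g\|_\infty\le Cd^2\|g\|_\infty$ for polynomials $g$ of degree at most $d$. So $|g|\ge\|g\|_\infty/2$ on a set of measure at least $cd^{-2q}$. This gives $\|g\|_\infty\le Cd^q\|g\|_{L^2(\nu_0)}$, and hence
$$\sup_\xi\|f(\xi)\|\le Cd^q.\tag{6}$$

For parts (a) and (b), take $d=\lceil C\log D\rceil$ so large that $\|h-h_d\|_\infty\le1/D$. Then $|\sigma_k(H_d)-s_k|\le1/D$ for all $k$, where $\sigma_k(H_d)=0$ for $k>N$.

**Proof of (a).** *Constructing the mask.* Truncate $H_d$ to its $r$ leading eigenvalues, and let $g$ be the corresponding kernel. By (6),
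$$\|g-h\|_\infty\le Cd^{2q}(s_{r+1}+1/D).$$
Thus $g/h=1+e$ with $\|e\|_\infty\le\varepsilon$, for some $\varepsilon$ satisfying $D\varepsilon^2\to0$.

Next we rescale so that the degrees carry no information, a device used for testing lower bounds in [20]. We seek a continuous function $a$ with
$$(1+a(\xi))\int(1+e(\xi,\zeta))(1+a(\zeta))\,d\nu(\zeta)=1 .$$
Writing $\bar a=\int a\,d\nu$, this equation is
$$a+\bar a=-a\bar a-(1+a)\int e(\cdot,\zeta)(1+a(\zeta))\,d\nu(\zeta).$$
The map $a\mapsto a+\bar a$ has an inverse of norm at most $3/2$ in the supremum norm. On the ball $\|a\|_\infty\le3\varepsilon$, the right side has norm at most $2\varepsilon$ for large $n$ and is $O(\varepsilon)$-Lipschitz. The contraction principle gives a solution in that ball.

Define
$$W(i,j)=\tfrac12\beta P_{\min}\,(1+a(\pi_i))\,g(\pi_i,\pi_j)\,(1+a(\pi_j)).$$
This mask has rank at most $r$ and is admissible for large $n$. Put $p_{ij}=\frac12\beta P_{\min}\theta_i\theta_j\le\frac12$. Then
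$$M(i,j)=p_{ij}\big(1+b(\pi_i,\pi_j)\big),$$
where $b$ is symmetric, $\|b\|_\infty\le C\varepsilon$, and $\int b(\xi,\cdot)\,d\nu=0$ for every $\xi$.

*Comparing the laws.* We compare $B$ with the network that has edge probabilities $p_{ij}$. Let $(\tilde\pi_i)$ be an independent copy of the memberships, and put
$$b_{ij}=\frac{p_{ij}}{1-p_{ij}}\,b(\pi_i,\pi_j)\,b(\tilde\pi_i,\tilde\pi_j).$$
The chi-square divergence between the two laws satisfies
$$1+\chi^2=\mathbb E\prod_{i<j}(1+b_{ij})\le\mathbb E\exp\sum_{i<j}b_{ij}.$$
Here $|b_{ij}|\le CD\varepsilon^2/n$. Also, $b_{ij}$ has mean zero given the two memberships of either endpoint.

For a uniformly random $I\subseteq[n]$, we have $\sum_{i<j}b_{ij}=2\mathbb E_I\sum_{i\in I,j\notin I}b_{ij}$. Apply Jensen's inequality, and then symmetrize first over $i\in I$ and then over $j\notin I$. With independent fair signs $\omega_i$, this gives
$$1+\chi^2\le\mathbb E\exp\Big(8\sum_{i\in I,\,j\notin I}\omega_i\omega_jb_{ij}\Big).$$

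Condition on everything except the signs, and let $Q=(8b_{ij})_{i\in I,j\notin I}$. Since $\cosh x\le e^{x^2/2}$, replacing the signs by standard Gaussians can only increase the expectation. The Gaussian expectation is
$$\det(\mathrm{Id}-QQ')^{-1/2}\le(1-\|Q\|_F^2)^{-1/2}.$$
As $\|Q\|_F\le CD\varepsilon^2\to0$, we get $\chi^2\to0$. The total variation distance therefore tends to zero. ∎

**Proof of (b).** Since $s_{r+1}>1/D$, we have $r<N$.

*The reciprocal matrix is far from rank $r$.* Let $\Phi$ have rows $f(\pi_i)'$. Because $\nu\ge c\nu_0$, we have $\mathbb E[\Phi'\Phi]\succeq cnI$. By (6) and $D=O(n)$,
$$\mathbb E\|\Phi'\Phi-\mathbb E\Phi'\Phi\|_F^2\le Cnd^{4q}=o(n^2).$$
So $\Phi'\Phi\succeq cnI/2$ with probability tending to one. On this event, which does not involve the mask, the matrix $H=(h(\pi_i,\pi_j))$ satisfies
$$\sigma_{r+1}(H)\ge\tfrac12cn\,\sigma_{r+1}(H_d)-n/D\ge c'nD^{-1/2+\delta}.\tag{7}$$

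*Hence $M$ is far from rank one.* Take any admissible mask of rank at most $r$. The matrix $\bar M=M/(\rho\beta)$ has entries of order one and rank at most $Kr$.

Split off its Perron component as $\bar M=vv'+E$. The eigenvalue equation shows that the entries of $v$ are comparable to each other. Since $\|v\|^2\asymp n$, we get $v_i\asymp1$. Also $\|E\|_F\le\sqrt{Kr}\,\sigma_2(\bar M)$.

Multiplying $\bar M(i,j)$ by $H(i,j)/(v_iv_j)$ gives
$$\frac{\theta_i\theta_jW(i,j)}{\rho\beta\,v_iv_j}=H(i,j)+\frac{E(i,j)H(i,j)}{v_iv_j}.$$
The left side has rank at most $r$. Hence $\sigma_{r+1}(H)\le C\|E\|_F$, and (7) yields
$$\sigma_2(M)\ge cD^{1/2+\delta}/\sqrt N .$$

*The noise is smaller.* For independent edges with probabilities $O(D/n)$ and $D\ge\log n$, we have $\|B-\mathbb EB\|=O(\sqrt D)$ with probability $1-O(1/n)$ [21, Theorem 5.2]. Apply this given $\Pi$. The missing diagonal contributes at most one to the norm.

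Since $N=O((\log D)^q)$, Weyl's inequality gives $|\lambda_2(B)|\ge D^{1/2+\delta/2}$ for large $n$. For a network without communities it gives $|\lambda_2(B)|=O(\sqrt D)$. In both cases $|\lambda_1(B)|\asymp D$. ∎

**Proof of (c).** Inequality (5) gives $s_r\le Ce^{-cr^{1/q}}$.

For the lower bound, let $\xi_0$ be the center of the simplex. Since $\xi_0'P\xi_0>0$, the form $P$ is nondegenerate on $\{b:b'P\xi_0=0\}$. Choose a $P$-orthogonal basis $b_1,\dots,b_q$ of this space with $b_k'Pb_k=\pm\eta\,\xi_0'P\xi_0$. Take $\eta<1/q$ so small that $x(w)=\xi_0+\sum_kw_kb_k$ is positive for all $w\in[-1,1]^q$.

The map $w\mapsto x(w)/\|x(w)\|_1$ is a diffeomorphism onto a subset of the simplex. In these coordinates, after reflecting some coordinates of $\tilde w$, the kernel $h$ equals
$$\frac1{1-\eta\,w'\tilde w}=\sum_{\alpha\in\mathbb N^q}\eta^{|\alpha|}\frac{|\alpha|!}{\alpha!}w^\alpha\tilde w^\alpha,$$
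up to factors in $w$ alone and in $\tilde w$ alone that are bounded above and below. Restricting a kernel to a subset cannot increase its singular values. So it suffices to bound those of the displayed kernel from below.

As a positive semidefinite operator, it dominates $\eta^{qd}\sum_{\alpha\in\{0,\dots,d\}^q}w^\alpha\tilde w^\alpha$. The nonzero eigenvalues of this sum are those of the $q$-th Kronecker power of the Gram matrix of $1,x,\dots,x^d$ on $[-1,1]$. That Gram matrix has least eigenvalue at least $e^{-Cd}$, because the coefficients of the orthonormal Legendre polynomials up to degree $d$ are at most $e^{Cd}$ in absolute value. Hence $s_{(d+1)^q}\ge e^{-Cd}$ for $d\ge1$. This proves the first claim.

Now let $K=2$. In the notation of Remark 2, and after a reflection if necessary, $h$ is proportional to $1/(1-|a|w\tilde w)$ on $[-1,1]^2$. Define $\ell$ by $\tanh\ell=\sqrt{|a|}$, and substitute $\sqrt{|a|}\,w=\tanh(\ell z)$. Then
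$$\frac1{1-|a|w\tilde w}=\cosh(\ell z)\cosh(\ell\tilde z)\,\mathrm{sech}\big(\ell(z-\tilde z)\big).$$
So $s_r$ is within constant factors of the $r$-th eigenvalue $\lambda_r$ of the kernel $\mathrm{sech}(\ell(z-\tilde z))$ on $[-1,1]$.

The Fourier transform of $\mathrm{sech}(\ell z)$ is $(\pi/\ell)\,\mathrm{sech}(\pi\omega/(2\ell))$. Widom's theorem [22] on convolution kernels with exponentially decaying Fourier transform gives, for this kernel,
$$-\log\lambda_r\sim\pi r\,\frac{\mathcal K(\mathrm{sech}\,2\ell)}{\mathcal K(\tanh2\ell)} .$$
Finally, $\mathrm{sech}\,2\ell=(1-|a|)/(1+|a|)=\kappa$ and $\tanh 2\ell=\sqrt{1-\kappa^2}$. ∎
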